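\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\adj}{adj}

\title{On the zoom-in effect of the K-transform:\\ its Jacobian is a doubly stochastic average of the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M-quantiles of a distribution on $\R^d$ are obtained by inverting its K-transform, the gradient of the expected distance to an observation. For $d=1$ this map is a signed distribution function, and the share of the co-domain that it gives to a set is the probability of the set. Chakroborty, Iyer and Trindade observed in planar examples that the K-transform magnifies regions of high density, and called this the zoom-in effect. We ask whether it can ever concentrate volume more than a distribution function would, and show that it cannot. In every dimension $d\ge2$, odd or even, and for every bounded density, the normalized Jacobian determinant of the K-transform is the image of the density under an explicit doubly stochastic kernel. It is therefore majorized by the density. Every highest density region receives a share of the co-domain strictly smaller than its probability. We also prove a sharp bound for the volume of the image of an arbitrary set, and for the integral over the set of each elementary symmetric function of the Jacobian matrix. The proofs rest on a decomposition of a mixed discriminant into $d$ nonnegative pieces, each having two constant marginals.
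\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A univariate distribution function stretches the line in proportion to the density. An interval is sent to an interval whose length is its probability, and this is why a cutoff on the transformed scale can be read as an error rate. Any multivariate substitute also stretches space, and its usefulness for outlier detection depends on how it does so.

One of the most widely used substitutes comes from the geometric quantiles of Chaudhuri \cite{chaudhuri} and the M-quantiles of Koltchinskii \cite{kolt}. For a random vector $X$ in $\R^d$ with law $\mu$ and density $\rho$, put
\begin{equation}\label{eq:K}
 f(s)=\E\big(\|s-X\|-\|X\|\big),\qquad F(s)=\nabla f(s)=\E\,\frac{s-X}{\|s-X\|},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Following Chakroborty, Iyer and Trindade \cite{cit}, we call $f$ the \emph{K-function} and $F$ the \emph{K-transform}. The latter is a homeomorphism of $\R^d$ onto the open unit ball when $d\ge2$ \cite{kolt}, and its inverse is the M-quantile function. Write $|A|$ for the Lebesgue measure of a Borel set $A$, and $\omega_d$ for that of the unit ball. The \emph{share} of the co-domain given to $A$ is
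\[
 \zeta(A)=|F(A)|/\omega_d .
\]
For $d=1$ we have $F'=2\rho$, so that $\zeta(A)=\mu(A)$.

For $d\ge2$ the known links between $F$ and $\rho$ are of a different kind. Konen \cite{konen} recovers $\mu$ by applying a multiple of $(-\Delta)^{(d-1)/2}\diver$ to $F$, an operator that is local only for odd $d$. In odd dimensions the same relation is derived in \cite{cit} as a poly-Laplacian equation for $f$. The size of M-quantile regions was proposed as a measure of spread in \cite{serfling}, and has been studied mainly at extreme levels. Girard and Stupfler \cite{gs} find the rate at which extreme quantiles diverge. Singha, Kratz and Vadlamani \cite{skv} give bounds that need no moments, and show that M-quantile regions contain suitable halfspace depth regions. Hallin and Konen \cite{hk} compare these regions with the ones defined by measure transportation. To our knowledge, no general inequality between the share $\zeta$ and the probability $\mu$ appears in this literature.

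Our starting point is a numerical observation in \cite[Section 4]{cit}. In banana-shaped, spiral and square-shaped planar samples, the densely populated regions fill a large part of the unit disk after the K-transform is applied. The authors call this the \emph{zoom-in effect}, and use it to explain why inliers can be flagged as outliers. A true distribution function magnifies dense regions too, which suggests a question.
\begin{quote}
\emph{Can the K-transform zoom in more strongly than a distribution function would? That is, can a set receive a share of the co-domain exceeding the probability of every set of the same volume?}
\end{quote}
The answer is yes for the transform built from the $L^1$-norm (Remark \ref{rem:l1}). For the K-transform it is no. We prove the following for all $d\ge2$ and all bounded densities, with no moment assumptions.

\begin{itemize}
\item The identity $F'=2\rho$ has an exact multivariate form,
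\[
 \det\nabla F(s)=\omega_d\int_{\R^d}T(s,x)\,\rho(x)\,dx .
\]
Here $T$ is an explicit nonnegative kernel, depending on $\mu$, that integrates to one in each of its two variables (Theorem \ref{th:main}). In particular $\|\det\nabla F\|_{L^p}\le\omega_d\|\rho\|_{L^p}$ for $1\le p\le\infty$.

\item The largest probability of a set of given volume is an arithmetic mean over the level sets of $\rho$. The share of such a set is at most the corresponding power mean of order $1/d$. This bound is sharp, and it is the last of $d$ sharp inequalities that run from the Laplacian of $f$ to its Hessian determinant (Theorem \ref{th:volume}).

\item Every highest density region receives strictly less than its probability, and the complementary low density region strictly more (Corollary \ref{cor:hdr}). There is no matching lower bound, and for $d\ge3$ the most magnified point can lie outside the support (Proposition \ref{prop:limits}).
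\end{itemize}

Section \ref{sec:def} expresses the Jacobian of the K-transform through mixed discriminants. Section \ref{sec:results} states three lemmas and the main theorems. Section \ref{sec:zoom} applies them to the zoom-in effect, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

We close with two remarks on related work. The transportation ranks of \cite{cghh}, taken with the uniform law on the ball as reference, have $\zeta=\mu$ by construction, so our results also compare the K-transform with them. Majorization has been derived from transport maps under curvature assumptions in \cite{dps}; here we use the classical route through doubly stochastic operators \cite{ryff}. Finally, the weights in our decomposition \eqref{eq:kappa} are those of the airport rule of Littlechild and Owen \cite{lo} and of the serial cost sharing rule of Moulin and Shenker \cite{ms}. What is new is their application to mixed discriminants, and the three lemmas that result.

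\section{The K-transform: Magnification and Mixed Discriminants}\label{sec:def}

From now on $d\ge2$, the density $\rho$ is bounded, and $X,X_1,\dots,X_d$ are independent with law $\mu$. For $y\ne0$ let
\[
 P(y)=I-\frac{yy^t}{\|y\|^2},\qquad h(y)=\frac{P(y)}{\|y\|}.
\]
The matrix $h$ is the distributional derivative of $y/\|y\|$. It is the sum of an integrable function and a bounded one, while $\rho$ is both bounded and integrable. Hence $h*\rho$ is continuous, and $F$ is of class $C^1$ with
\[
 H(s):=\nabla F(s)=\E\,h(s-X).
\]
This matrix is positive definite, because $\mu$ is not carried by a line. By the change of variables formula,
\begin{equation}\label{eq:zoom}
 \zeta(A)=\int_A z(s)\,ds,\qquad\text{where}\quad z(s)=\frac{\det H(s)}{\omega_d}>0 .
\end{equation}
We call $z$ the \emph{zoom factor}. It is the density of the M-quantile at an index drawn uniformly from the unit ball.

The arithmetic--geometric mean inequality bounds $z$ by the Laplacian of the K-function:
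\begin{equation}\label{eq:amgm}
 \omega_d\,z(s)\le\Big(\frac{\Delta f(s)}d\Big)^d=\Big(\frac{d-1}d\;\E\frac1{\|s-X\|}\Big)^d .
\end{equation}
The right side decays no faster than $\|s\|^{-d}$, so its integral is infinite. To compare $z$ with a probability density we must keep the angular information that \eqref{eq:amgm} discards.

The \emph{mixed discriminant} $D(S_1,\dots,S_d)$ is the symmetric multilinear function of $d$ matrices of size $d\times d$ for which $D(S,\dots,S)=\det S$; see \cite{bapat}. We write $S[m]$ for an argument repeated $m$ times. For vectors $u_1,\dots,u_d$,
\[
 D(u_1u_1^t,\dots,u_du_d^t)=\det(u_1,\dots,u_d)^2/d!\,.
\]
By the spectral theorem, this gives the two properties that we need.
\begin{enumerate}
\item[(D1)] $D\ge0$ when all arguments are positive semidefinite.
\item[(D2)] $D=0$ when the arguments are symmetric and two of them equal the same matrix $uu^t$.
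\end{enumerate}
By multilinearity and independence,
\begin{equation}\label{eq:expand}
 \det H(s)=\E\,D\big(h(s-X_1),\dots,h(s-X_d)\big).
\end{equation}
Thus the magnification at $s$ is produced jointly by $d$ observations. We will divide it among them.

\section{The Zoom Factor in Relation to the Density}\label{sec:results}

Let $y_1,\dots,y_d$ be nonzero vectors of distinct lengths, and arrange them as $\|y_{(1)}\|<\dots<\|y_{(d)}\|$. We say that $i$ has \emph{rank} $n$ if $y_i=y_{(n)}$. Replace the $m$ shortest vectors by copies of the longest of them, and set
\[
 L_m=D\big(h(y_{(m)})[m],\,h(y_{(m+1)}),\dots,h(y_{(d)})\big),\quad 1\le m\le d,\qquad L_{d+1}=0 .
\]
Note that $L_d=\det h(y_{(d)})=0$. If $i$ has rank $n$, define
\begin{equation}\label{eq:kappa}
 \kappa_i(y_1,\dots,y_d)=\sum_{m=n}^d\frac{L_m-L_{m+1}}m=\frac{L_n}n-\sum_{m=n+1}^d\frac{L_m}{m(m-1)} .
\end{equation}
On the null set where a vector vanishes or two lengths agree, put $\kappa_i=0$. Permuting the vectors permutes the $\kappa_i$ in the same way.

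In words, the increment $L_m-L_{m+1}$ is split equally among the $m$ shortest vectors. The increments need not be nonnegative. The first lemma shows that the total received by each vector is.

\begin{lemma}\label{lem:pos}
For nonzero vectors of distinct lengths, $\kappa_i\ge0$ for every $i$, and
\[
 \sum_{i=1}^d\kappa_i(y_1,\dots,y_d)=D\big(h(y_1),\dots,h(y_d)\big).
\]
\end{lemma}

The second lemma integrates a piece over its own vector. The result does not depend on the other vectors.

\begin{lemma}\label{lem:x}
If the vectors $y_k$, $k\ne i$, are nonzero and have distinct lengths, then
\[
 \int_{\R^d}\kappa_i(y_1,\dots,y_d)\,dy_i=\frac{\omega_d}d .
\]
\end{lemma}

The third lemma holds the observations fixed and integrates over the point $s$. The same constant appears, even if the distances to the other observations are shrunk by arbitrary factors.

\begin{lemma}\label{lem:s}
Let $b_1,\dots,b_d\ge1$, and suppose that $b_i=1$. Then, for almost every $(x_1,\dots,x_d)\in(\R^d)^d$,
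\[
 \int_{\R^d}\kappa_i\Big(\frac{s-x_1}{b_1},\dots,\frac{s-x_d}{b_d}\Big)\,ds=\frac{\omega_d}d .
\]
\end{lemma}

With all $b_k=1$, the three lemmas give our main result.

\begin{theorem}\label{th:main}
Let $\rho$ be a bounded density on $\R^d$, $d\ge2$, and define
\[
 T(s,x)=\frac d{\omega_d}\,\E\,\kappa_1(s-x,\,s-X_2,\dots,s-X_d).
\]
Then $T\ge0$, and $T$ is doubly stochastic:
\[
 \int_{\R^d}T(s,x)\,dx=1\quad\text{for every }s,\qquad \int_{\R^d}T(s,x)\,ds=1\quad\text{for every }x.
\]
Moreover, for every $s\in\R^d$,
\begin{equation}\label{eq:main}
 z(s)=\int_{\R^d}T(s,x)\,\rho(x)\,dx .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:major}
The zoom factor is majorized by the density. That is, for every Borel set $A$ of finite volume,
\begin{equation}\label{eq:major}
 \zeta(A)\le M(|A|),\qquad\text{where}\quad M(v)=\sup\{\mu(A'):|A'|=v\},
\end{equation}
and $\int\Phi(z)\le\int\Phi(\rho)$ for every continuous convex $\Phi$ on $[0,\infty)$ such that $\Phi(\rho)$ is integrable. In particular $\|z\|_{L^p}\le\|\rho\|_{L^p}$ for $1\le p\le\infty$, and if $\rho$ has finite entropy then the entropy of $z$ is at least as large.
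\end{corollary}

In the plane, \eqref{eq:kappa} gives everything to the nearer of the two observations, and
\[
 T(s,x)=\frac1{\pi\|s-x\|}\int_{\|s-x'\|>\|s-x\|}\frac{\sin^2\angle(x,s,x')}{\|s-x'\|}\,\rho(x')\,dx' .
\]
For $d=3$ the farthest observation receives nothing, the middle one receives
\[
 \frac{L_2}2=\frac{\sin^2\angle(y_{(2)},y_{(3)})}{6\,\|y_{(2)}\|^2\,\|y_{(3)}\|},
\]
and the nearest receives the rest.

The weights in Lemma \ref{lem:s} allow us to improve \eqref{eq:major}. Let $V(t)=|\{\rho>t\}|$. Since $\int_0^\infty V(t)\,dt=1$, there is a random level $\tau$ with density $V$. By the bathtub principle \cite[Theorem 1.14]{ll},
\[
 M(v)=\int_0^\infty\min\{V(t),v\}\,dt=\E\min\Big\{1,\frac v{V(\tau)}\Big\}.
\]
Define
\[
 \Lambda(v)=\E\min\Big\{1,\Big(\frac v{V(\tau)}\Big)^{1/d}\Big\},
\]
so that $\Lambda^d\le M$ by Jensen's inequality. Let $\sigma_j(H)$ be the $j$th elementary symmetric function of the eigenvalues of $H$. Thus $\sigma_1(H)=\Delta f$ and $\sigma_d(H)=\omega_dz$.

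\begin{theorem}\label{th:volume}
Let $\rho$ be a bounded density on $\R^d$, $d\ge2$, and let $A$ be a Borel set with $|A|=\omega_da^d$, where $0<a<\infty$. Then
\begin{equation}\label{eq:sigma}
 \int_A\sigma_j(H(s))\,ds\le\binom dj\,\omega_d\,a^{d-j}\,\Lambda(|A|)^j,\qquad j=1,\dots,d .
\end{equation}
In particular,
\begin{equation}\label{eq:share}
 \zeta(A)\le\Lambda(|A|)^d ,
\end{equation}
and for every $\theta\ge0$,
\begin{equation}\label{eq:rbm}
 \big|\{s+\theta F(s):s\in A\}\big|^{1/d}\le|A|^{1/d}+\theta\,\omega_d^{1/d}\Lambda(|A|).
\end{equation}
These bounds are sharp. For every $a>0$ and $\ell\in(0,1]$, the right side of each is the supremum of its left side over all pairs $(\rho,A)$ with $|A|=\omega_da^d$ and $\Lambda(|A|)=\ell$.
\end{theorem}

For $j=1$ the left side of \eqref{eq:sigma} is linear in $\rho$, and the inequality is a standard consequence of the bathtub principle. The content of the theorem lies in the nonlinear cases $j\ge2$. Inequality \eqref{eq:rbm} has the form of a reversed Brunn--Minkowski inequality: moving a set of any shape along the K-transform enlarges it no more than a ball of the same volume is enlarged by adding $\theta\Lambda(|A|)$ to its radius.

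\begin{remark}\label{rem:l1}
The choice of norm in \eqref{eq:K} matters. With the $L^1$-norm in the plane, $F$ is the pair of signed marginal distribution functions, and its Jacobian divided by the area of the co-domain is the product of the marginal densities. Let $\rho$ be uniform on the cross $S=\{x\in[-1,1]^2:\min(|x_1|,|x_2|)<\varepsilon\}$. Near the origin this product equals $4/|S|^2$, whereas $\rho\le1/|S|$. As $\varepsilon\to0$, the analogue of \eqref{eq:major} fails by an unbounded factor.
\end{remark}

\section{The zoom-in effect for \texorpdfstring{$\R^d$}{Rd}}\label{sec:zoom}

In \cite{cit}, outliers are identified with points of low density. The inliers then form a highest density region $\{\rho>t\}$, and the M-quantile method replaces this region by $C_r=\{s:\|F(s)\|\le r\}$. Our results apply to both.

\begin{corollary}\label{cor:hdr}
Let $\rho$ be a bounded density on $\R^d$, $d\ge2$.
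\begin{enumerate}
\item[(a)] For $0<t<\|\rho\|_{L^\infty}$,
\[
 \zeta(\{\rho>t\})<\mu(\{\rho>t\}),\qquad \zeta(\{\rho\le t\})>\mu(\{\rho\le t\}).
\]
The ratio of the two sides of the first inequality has supremum $1$ over all $\rho$ and $t$.
\item[(b)] For $0<r<1$ we have $\Lambda(|C_r|)\ge r$. In particular, the volume of $C_r$ is at least that of the smallest set of probability $r^d$.
\end{enumerate}
\end{corollary}

For example, if $\{\rho\le t\}$ has probability $0.05$, then it occupies more than five percent of the unit ball, whatever the shape of the distribution. This is compatible with the figures in \cite{cit}, where dense regions are enlarged relative to sparse ones. It shows that the enlargement always falls short of the one that would make the transformed data uniform.

The kernel $T$ is not local, and \eqref{eq:main} does not force the zoom factor to be large where the density is large. The next result shows how far apart the two can be.

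\begin{proposition}\label{prop:limits}
Let $\rho$ be a bounded density on $\R^d$.
\begin{enumerate}
\item[(a)] If $d\ge2$, there are linear maps $S_n$ of determinant one such that the zoom factor of $S_nX$ tends to zero uniformly.
\item[(b)] If $d\ge3$ and $\rho$ is spherically symmetric about the origin, then $z(s)\le z(0)$ for all $s$. The inequality is strict whenever $\mu(\{x:\|x\|<\|s\|\})>0$.
\end{enumerate}
\end{proposition}

The maps in (a) preserve the volume and the probability of each highest density region, while its share tends to zero. So Theorem \ref{th:volume} has no lower counterpart in terms of the function $V$. By (b), if the data are uniform on a spherical shell in dimension three or more, the empty center is magnified more than any interior point of the shell.

\section{Conclusion}\label{sec:conclusion}

In one dimension the derivative of the K-transform is proportional to the density. We have shown that in every higher dimension its Jacobian determinant is proportional to a doubly stochastic average of the density. Unlike the poly-Laplacian equation, this relation uses only first derivatives of the K-transform and does not depend on the parity of the dimension. It places a sharp ceiling on the zoom-in effect, and implies that regions of low density always take up more of the co-domain than their probability warrants. Since the averaging can move the peak of the magnification into an empty region, large magnification is not by itself evidence that a point is an inlier.

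\appendix

\section{Proof of Lemma \ref{lem:pos}}

\begin{proof}
Sum the first expression in \eqref{eq:kappa} over the ranks $n=1,\dots,d$. The $m$th term occurs $m$ times, so the sum telescopes to $L_1=D(h(y_1),\dots,h(y_d))$.

For nonnegativity, let $P=I-uu^t$ and $P'=I-ww^t$, where $u$ and $w$ are unit vectors. If the remaining arguments are positive semidefinite, then (D2) and (D1) give
\[
 D(P-P',P-P',\dots)=-2\,D(uu^t,ww^t,\dots)\le0 .
\]
Hence, for any list $\mathcal C$ of $d-m$ positive semidefinite matrices, the sequence
\[
 k\mapsto D(P[m-k],P'[k],\mathcal C),\qquad 0\le k\le m,
\]
has nonpositive second differences. Comparing its value at $k=1$ with its end values,
\begin{equation}\label{eq:concave}
 D(P[m-1],P',\mathcal C)\ge\frac{m-1}m\,D(P[m],\mathcal C)+\frac1m\,D(P'[m],\mathcal C).
\end{equation}

Write $P_m=P(y_{(m)})$ and $r_m=\|y_{(m)}\|$. Let $i$ have rank $n$, and for $n\le m\le d$ put
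\[
 c_m=D(P_n[m],P_{m+1},\dots,P_d),\qquad \delta_m=D(P_m[m],P_{m+1},\dots,P_d).
\]
For $m>n$, apply \eqref{eq:concave} with $P=P_n$ and $P'=P_m$, and divide by $m-1$:
\[
 \frac{c_{m-1}}{m-1}-\frac{c_m}m\ge\frac{\delta_m}{m(m-1)} .
\]
Since $c_n=\delta_n$ and $c_d=\det P_n=0$, summing over $m$ yields
\begin{equation}\label{eq:angles}
 \frac{\delta_n}n\ge\sum_{m=n+1}^d\frac{\delta_m}{m(m-1)} .
\end{equation}
Finally $L_m=\delta_m/q_m$, where $q_m=r_m^m\,r_{m+1}\cdots r_d$ increases with $m$. As $\delta_m\ge0$, we have $L_m\le\delta_m/q_n$ for $m>n$. Dividing \eqref{eq:angles} by $q_n$ therefore gives $\kappa_i\ge0$.
\end{proof}

\section{Proof of Lemma \ref{lem:x}}

\begin{proof}
Let $P=I-uu^t$ with $\|u\|=1$, and let $\mathcal C$ be a list of $d-m$ symmetric matrices. Expanding and using (D2),
\begin{align}
 D(P[m],\mathcal C)&=D(I[m],\mathcal C)-m\,D(uu^t,I[m-1],\mathcal C)\label{eq:lin1}\\
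 &=m\,D(P,I[m-1],\mathcal C)-(m-1)\,D(I[m],\mathcal C).\label{eq:lin2}
\end{align}
The mean of $uu^t$ over the unit sphere is $I/d$. So by \eqref{eq:lin1}, the mean of $D(P[m],\mathcal C)$ over $u$ is $(1-m/d)\,D(I[m],\mathcal C)$.

Call the fixed vectors $w_1,\dots,w_{d-1}$, in order of their lengths $r_1<\dots<r_{d-1}$, and let $r_0=0$. Put
\[
 \beta_n=D\big(I[n],h(w_n),\dots,h(w_{d-1})\big),\quad 1\le n\le d-1,\qquad\beta_d=\det I=1 .
\]
If $\|y_i\|>r_{d-1}$, then $\kappa_i=L_d/d=0$. On the ball $\|y_i\|<r_{d-1}$ we integrate the terms of the second expression in \eqref{eq:kappa} separately.

For $1\le n\le d-1$, the index $i$ has rank $n$ on the shell $r_{n-1}<\|y_i\|<r_n$. There the leading term is
\[
 \frac{L_n}n=\frac1{n\,\|y_i\|^n}\,D\big(P(y_i)[n],h(w_n),\dots,h(w_{d-1})\big).
\]
In polar coordinates, its integral over the shell is
\begin{equation}\label{eq:plus}
 \frac{d\,\omega_d}n\Big(1-\frac nd\Big)\beta_n\int_{r_{n-1}}^{r_n}r^{d-1-n}\,dr
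 =\omega_d\,\frac{\beta_n}n\,\big(r_n^{d-n}-r_{n-1}^{d-n}\big).
\end{equation}

The term $L_{n+1}/(n(n+1))$ is subtracted exactly when $i$ has rank at most $n$, that is, on the ball $\|y_i\|<r_n$. There the vector of rank $n+1$ is $w_n$, so $L_{n+1}$ does not depend on $y_i$. By \eqref{eq:lin2},
\[
 L_{n+1}=r_n^{-n-1}\big((n+1)\,r_n\beta_n-n\,\beta_{n+1}\big).
\]
The integral of this term over the ball is therefore
\begin{equation}\label{eq:minus}
 \omega_d\Big(\frac{\beta_n}n\,r_n^{d-n}-\frac{\beta_{n+1}}{n+1}\,r_n^{d-n-1}\Big).
\end{equation}
Subtracting \eqref{eq:minus} from \eqref{eq:plus} and summing over $n$, we obtain
\[
 \int_{\R^d}\kappa_i\,dy_i=\omega_d\sum_{n=1}^{d-1}\Big(\frac{\beta_{n+1}}{n+1}\,r_n^{d-n-1}-\frac{\beta_n}n\,r_{n-1}^{d-n}\Big)=\omega_d\,\frac{\beta_d}d=\frac{\omega_d}d. \qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:s}}

\begin{proof}
We write the integrand as the divergence of a piecewise smooth vector field, show that the field has no flux jump where the ranks change, and compute its flux at infinity.

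\medskip\noindent\emph{Step 1: walls and chambers.}
Assume that the points $x_k$ are distinct, and for $s\ne x_k$ put
\[
 y_k(s)=\frac{s-x_k}{b_k},\qquad t_k(s)=\|y_k(s)\|,\qquad v_k(s)=\frac{s-x_k}{t_k(s)}=b_k\,\frac{s-x_k}{\|s-x_k\|} .
\]
Then $\nabla v_k=b_k\,h(s-x_k)=h(y_k)$. For $k\ne l$, the \emph{wall} $\Sigma_{kl}=\{t_k=t_l\}$ is a hyperplane or a sphere, across which $t_k-t_l$ changes sign. The key observation is that
\begin{equation}\label{eq:line}
 v_k(s)-v_l(s)=\frac{x_l-x_k}{t_k(s)}\qquad\text{for }s\in\Sigma_{kl}.
\end{equation}
So on the wall, $v_k-v_l$ takes its values in a fixed line.

For almost every $(x_1,\dots,x_d)$, different pairs have different walls. Indeed, suppose that $l'\notin\{k,l\}$, fix all the points except $x_{l'}$, and choose $s_0\in\Sigma_{kl}$. Then $\Sigma_{k'l'}=\Sigma_{kl}$ requires $\|s_0-x_{l'}\|=b_{l'}t_{k'}(s_0)$, which confines $x_{l'}$ to a null set. We assume from now on that the walls are different. Any two of them then meet in a set of zero surface measure. A \emph{chamber} is a set on which the $t_k$ are in a given strict order.

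\medskip\noindent\emph{Step 2: the vector field.}
For a smooth map $v$ from an open subset of $\R^d$ to $\R^d$, let $W[v]=\frac1d\adj(\nabla v)\,v$, where $\adj$ is the adjugate. The columns of $\adj(\nabla v)$ are divergence free \cite[Section 8.1.4]{evans}, so $\diver W[v]=\det\nabla v$. The field $W[v]$ is a homogeneous polynomial of degree $d$ in $v$. Let $W(g_1,\dots,g_d)$ be the associated symmetric multilinear form. Then
\[
 \diver W(g_1,\dots,g_d)=D(\nabla g_1,\dots,\nabla g_d).
\]
Let $\nu$ be a unit normal to a hypersurface, and let $(\nu,e_2,\dots,e_d)$ be a positively oriented orthonormal frame. Cramer's rule gives $W[v]\cdot\nu=\frac1d\det(v,\partial_{e_2}v,\dots,\partial_{e_d}v)$. Hence
\begin{equation}\label{eq:flux}
 W(g_1,\dots,g_d)\cdot\nu=\frac1{d\cdot d!}\sum_{\pi}\det\big(g_{\pi(1)},\partial_{e_2}g_{\pi(2)},\dots,\partial_{e_d}g_{\pi(d)}\big),
\end{equation}
the sum being over all permutations. In particular, the normal component depends only on the restrictions of the $g_k$ to the hypersurface.

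In each chamber, let $v_{(m)}$ be the map whose index has rank $m$, and let $n$ be the rank of $i$. Define
\[
 W_m=W\big(v_{(m)}[m],v_{(m+1)},\dots,v_{(d)}\big),\qquad G=\frac{W_n}n-\sum_{m=n+1}^d\frac{W_m}{m(m-1)} .
\]
Then $\diver W_m=L_m$. So $\diver G=\kappa_i(y_1(s),\dots,y_d(s))$ in each chamber, away from the points $x_k$.

\medskip\noindent\emph{Step 3: no jump across a wall.}
Consider a point of $\Sigma_{kl}$ lying on no other wall, with unit normal $\nu$. On one side, called the first, $k$ and $l$ have ranks $m$ and $m+1$ for some $m$. On the second side these two ranks are exchanged, and all others are unchanged. Among the fields $W_1,\dots,W_d$, only $W_m$ and $W_{m+1}$ can be affected.

Let $\mathcal C=(v_{(m+2)},\dots,v_{(d)})$. By \eqref{eq:line}, on the wall both $v_k-v_l$ and its tangential derivatives are parallel to $x_l-x_k$. If two of the arguments in \eqref{eq:flux} equal $v_k-v_l$, every determinant therefore has two parallel columns and vanishes. It follows that the sequence
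\[
 j\mapsto W\big(v_k[m+1-j],v_l[j],\mathcal C\big)\cdot\nu,\qquad0\le j\le m+1,
\]
has zero second differences, so it is affine. Call its first value $\alpha_k$ and its last value $\alpha_l$. On the first side,
\[
 W_m\cdot\nu=\frac{m\,\alpha_k+\alpha_l}{m+1},\qquad W_{m+1}\cdot\nu=\alpha_l ,
\]
and on the second side the same holds with $\alpha_k$ and $\alpha_l$ exchanged. We check the contribution of $W_m$ and $W_{m+1}$ to $G\cdot\nu$ in three cases.
\begin{itemize}
\item If $i$ has rank greater than $m+1$, there is no contribution on either side.
\item If $i$ has rank less than $m$, the contribution on the first side is
\[
 -\frac{m\,\alpha_k+\alpha_l}{(m+1)m(m-1)}-\frac{\alpha_l}{(m+1)m}=-\frac{\alpha_k+\alpha_l}{m^2-1}.
\]
This is symmetric in $k$ and $l$, so it is also the contribution on the second side.
\item If $i=k$, the contribution on the first side is
\[
 \frac{m\,\alpha_k+\alpha_l}{m(m+1)}-\frac{\alpha_l}{(m+1)m}=\frac{\alpha_k}{m+1}.
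\]
On the second side $i$ has rank $m+1$, and the contribution is $W_{m+1}\cdot\nu/(m+1)=\alpha_k/(m+1)$. The case $i=l$ is symmetric.
\end{itemize}
Thus $G\cdot\nu$ has the same value on both sides.

Let $\Omega$ be the ball $\|s\|<N$ with the closed balls of radius $\varepsilon$ about the $x_k$ removed, where $N$ is large and $\varepsilon$ is small. The part of a chamber lying in $\Omega$ is a finite intersection of balls, exteriors of balls and half-spaces. It has finite perimeter, so the Gauss--Green theorem applies to it \cite[Chapter 5]{eg}. When we add over the chambers, the wall terms cancel. Hence $\int_\Omega\kappa_i\,ds$ is the outward flux of $G$ through $\partial\Omega$.

\medskip\noindent\emph{Step 4: the small spheres.}
Near $x_k$ the index $k$ has rank one, so $W_2,\dots,W_d$ do not involve $v_k$ and are bounded. Their contribution to the flux through $\|s-x_k\|=\varepsilon$ is $O(\varepsilon^{d-1})$. If $k=i$, there is also the term $W_1=W(v_1,\dots,v_d)$. By \eqref{eq:flux}, its flux is unchanged when $v_k$ is replaced by the affine map $b_k(s-x_k)/\varepsilon$, which agrees with $v_k$ on the sphere. The modified field is smooth in the ball and has divergence $O(1/\varepsilon)$. So this flux is also $O(\varepsilon^{d-1})$.

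\medskip\noindent\emph{Step 5: the large sphere.}
Let $\|s\|=N$ and $\nu=s/N$. For large $N$, every index $k$ with $b_k>1$ has $t_k<t_i$. Hence every $v_k$ that occurs in $G$ has $b_k=1$, and satisfies
\[
 v_k=\nu+O(N^{-1}),\qquad\nabla v_k=N^{-1}P(\nu)+O(N^{-2}).
\]
By \eqref{eq:flux}, each $W_m$ that occurs in $G$ has $W_m\cdot\nu=\frac1dN^{1-d}+O(N^{-d})$. Whatever the rank $n$ of $i$, the coefficients in $G$ add up to
\[
 \frac1n-\sum_{m=n+1}^d\frac1{m(m-1)}=\frac1d .
\]
The sphere has area $d\,\omega_dN^{d-1}$, so the flux of $G$ through it tends to $\omega_d/d$. Since $\kappa_i\ge0$, the lemma follows by monotone convergence as $\varepsilon\to0$ and $N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\begin{proof}
Lemma \ref{lem:pos} gives $T\ge0$. For fixed $s$, the distances $\|s-X_k\|$ are almost surely positive and distinct. So Lemma \ref{lem:x} and Tonelli's theorem give $\int T(s,x)\,dx=1$.

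Now take all $b_k=1$ in Lemma \ref{lem:s}. The set of $(x_1,\dots,x_d)$ for which its conclusion fails is null, and it is invariant under a common translation of the points. Its sections at different values of $x_1$ are thus translates of one another, so each of them is null. Since $X_2,\dots,X_d$ have densities, $\int T(s,x)\,ds=1$ for every $x$.

Finally, by \eqref{eq:expand}, Lemma \ref{lem:pos} and exchangeability,
\[
 \omega_d\,z(s)=\sum_{i=1}^d\E\,\kappa_i(s-X_1,\dots,s-X_d)=d\;\E\,\kappa_1(s-X_1,\dots,s-X_d).
\]
Conditioning on $X_1$ gives \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary \ref{cor:major}}

\begin{proof}
Put $\psi(x)=\int_AT(s,x)\,ds$. By Theorem \ref{th:main}, we have $0\le\psi\le1$, $\int\psi=|A|$ and $\zeta(A)=\int\psi\rho$. Therefore
\[
 \zeta(A)=\int_0^\infty\!\!\int_{\{\rho>t\}}\psi(x)\,dx\,dt\le\int_0^\infty\min\{V(t),|A|\}\,dt=M(|A|).
\]
Since $T(s,\cdot)$ is a probability density, $z\le\|\rho\|_{L^\infty}$, and Jensen's inequality gives
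\[
 \Phi(z(s))\le\int T(s,x)\,\Phi(\rho(x))\,dx.
\]
The right side is integrable in $s$, with integral $\int\Phi(\rho)$. So $\int\Phi(z)$ is defined in $[-\infty,\infty)$ and is at most $\int\Phi(\rho)$. The last assertions follow by taking $\Phi(t)=t^p$ and $\Phi(t)=t\log t$.
\end{proof}

\section{Proof of Theorem \ref{th:volume}}\label{app:volume}

\begin{proof}
\emph{Step 1: a mixed inequality.}
Let $\rho_1,\dots,\rho_d$ be probability densities with $\rho_k\le1/(\omega_dR_k^d)$, and let $H_k=h*\rho_k$. We claim that
\begin{equation}\label{eq:mixed}
 \int_AD(H_1,\dots,H_d)\,ds\le\omega_d\prod_{k=1}^d\min\Big\{1,\frac a{R_k}\Big\}.
\end{equation}
Let $Y_1,\dots,Y_d$ be independent with these densities, and put $b_k=\max\{1,R_k/a\}$. Since $h(y/b)=b\,h(y)$, Lemma \ref{lem:pos} gives
\[
 b_1\cdots b_d\int_AD(H_1,\dots,H_d)\,ds=\sum_{i=1}^d\E\int_A\kappa_i\Big(\frac{s-Y_1}{b_1},\dots,\frac{s-Y_d}{b_d}\Big)ds .
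\]
It suffices to show that each term is at most $\omega_d/d$. If $b_i=1$, this follows from Lemma \ref{lem:s} on enlarging $A$ to $\R^d$. If $b_i>1$, then $b_i=R_i/a$. We integrate over $Y_i$ first, bound its density by $1/(\omega_dR_i^d)$, and apply Lemma \ref{lem:x}. The term is at most
\[
 |A|\cdot\frac{b_i^d}{\omega_dR_i^d}\cdot\frac{\omega_d}d=\frac{\omega_d}d .
\]
This proves \eqref{eq:mixed}.

\medskip\noindent\emph{Step 2: averaging over levels.}
Let $\rho^t$ be the uniform density on $\{\rho>t\}$, so that $\rho=\E\rho^\tau$ almost everywhere. In \eqref{eq:mixed}, the density $\rho^t$ contributes the factor $\min\{1,(|A|/V(t))^{1/d}\}$. Let $\lambda_R$ be the uniform density on the ball of radius $R$ about the origin. Apply \eqref{eq:mixed} to $\rho^{\tau_1},\dots,\rho^{\tau_j}$ and $d-j$ copies of $\lambda_R$, where the $\tau_k$ are independent copies of $\tau$ and $R\ge a$. Taking expectations and multiplying by $R^{d-j}$,
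\[
 \int_AD\big(H[j],(R\,h*\lambda_R)[d-j]\big)\,ds\le\omega_d\,a^{d-j}\Lambda(|A|)^j .
\]
As $R\to\infty$,
\[
 R\,(h*\lambda_R)(s)=(h*\lambda_1)(s/R)\longrightarrow(h*\lambda_1)(0)=\frac{d-1}d\Big(\int_0^1d\,r^{d-2}\,dr\Big)I=I .
\]
Since $\sigma_j(H)=\binom djD(H[j],I[d-j])$, Fatou's lemma gives \eqref{eq:sigma}. The case $j=d$ is \eqref{eq:share}. The image of $A$ under the injective map $s\mapsto s+\theta F(s)$ has volume
\begin{equation}\label{eq:steiner}
 \int_A\det(I+\theta H)\,ds=|A|+\sum_{j=1}^d\theta^j\int_A\sigma_j(H)\,ds ,
\end{equation}
so \eqref{eq:rbm} follows from the binomial theorem.

\medskip\noindent\emph{Step 3: sharpness.}
Let $\rho$ be spherically symmetric, and let $A$ be the ball of radius $a$ about the origin. Then $F(s)=\varphi(\|s\|)\,s/\|s\|$ with $\varphi$ increasing and $\varphi(0)=0$, and the volume in \eqref{eq:steiner} is $\omega_d(a+\theta\varphi(a))^d$. Comparing coefficients, we see that \eqref{eq:sigma}--\eqref{eq:rbm} become equalities when $\Lambda(|A|)$ is replaced by $\varphi(a)$.

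Let $\varphi_1$ be the function $\varphi$ belonging to $\lambda_1$. Then $\varphi_1(r)\to1$ as $r\to\infty$, and $\varphi_1(r)/r\to1$ as $r\to0$ because $(h*\lambda_1)(0)=I$. For $0<\varepsilon\le a\le R$ and $0\le p\le1$, the density
\begin{equation}\label{eq:twoballs}
 \rho=p\,\lambda_\varepsilon+(1-p)\,\lambda_R
\end{equation}
has
\[
 \Lambda(|A|)=p+(1-p)\,\frac aR,\qquad\varphi(a)=p\,\varphi_1\Big(\frac a\varepsilon\Big)+(1-p)\,\varphi_1\Big(\frac aR\Big).
\]
The ratio of these two numbers tends to one, uniformly in $p$, as $\varepsilon\to0$ and $R\to\infty$. Once $a/R\le\ell$, we can choose $p$ so that $\Lambda(|A|)=\ell$.
\end{proof}

\section{Proof of Corollary \ref{cor:hdr}}

\begin{proof}
(a) The set $A=\{\rho>t\}$ has finite positive volume, and $\mu(A)=M(|A|)$. Put $U=\min\{1,|A|/V(\tau)\}$. By \eqref{eq:share} and Jensen's inequality,
\[
 \zeta(A)\le(\E\,U^{1/d})^d\le\E\,U=\mu(A).
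\]
We have $U=1$ on the event $\{\tau\ge t\}$, which has positive probability. So the second inequality is strict unless $U=1$ almost surely. In that case $\mu(A)=1$, whereas $\zeta(A)<1$ because $z$ is an everywhere positive probability density. This proves the first inequality, and the second follows by taking complements.

For the supremum, take \eqref{eq:twoballs} with $\varepsilon=a<R$ and $0<p<1$. The ball $A$ of radius $a$ is then a highest density region. As $p\to0$, the ratio $\zeta(A)/\mu(A)$ tends to $\big(\varphi_1(a/R)\,R/a\big)^d$, and this tends to one as $R\to\infty$.

(b) The set $C_r$ is compact, and $F$ maps it onto the closed ball of radius $r$. Hence $r^d=\zeta(C_r)\le\Lambda(|C_r|)^d\le M(|C_r|)$.
\end{proof}

\section{Proof of Proposition \ref{prop:limits}}

\begin{proof}
(a) Let $S_n=\operatorname{diag}(n,1/n,1,\dots,1)$, and fix $0<\delta<1$. The first coordinate of $X$ has a density, so
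\[
 p_n:=\sup_s\,\Pr\big(\|s-S_nX\|\le1/\delta\big)\longrightarrow0 .
\]
The density of $S_nX$ is bounded by $\|\rho\|_{L^\infty}$. Splitting at the distances $\delta$ and $1/\delta$ gives
\[
 \E\frac1{\|s-S_nX\|}\le\frac{d\,\omega_d}{d-1}\,\|\rho\|_{L^\infty}\,\delta^{d-1}+\frac{p_n}\delta+\delta .
\]
Let $n\to\infty$ and then $\delta\to0$, and apply \eqref{eq:amgm}.

(b) By Newton's theorem \cite[Theorem 9.7]{ll}, the mean of $\|s-x\|^{2-d}$ over the sphere $\|x\|=r$ is $\max\{r,\|s\|\}^{2-d}$. Since $d-2\ge1$, Jensen's inequality shows that the mean of $\|s-x\|^{-1}$ is at most $\max\{r,\|s\|\}^{-1}$. Therefore
\[
 \E\frac1{\|s-X\|}\le\E\frac1{\max\{\|X\|,\|s\|\}}\le\E\frac1{\|X\|},
\]
and the last inequality is strict if $\Pr(\|X\|<\|s\|)>0$. By symmetry $H(0)$ is a multiple of $I$, so \eqref{eq:amgm} is an equality at the origin. Applying \eqref{eq:amgm} at $s$ completes the proof.
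\end{proof}

\begin{thebibliography}{99}

\bibitem{bapat} R. B. Bapat. Mixed discriminants of positive semidefinite matrices. \emph{Linear Algebra Appl.} 126 (1989), 107--124.

\bibitem{cit} S. Chakroborty, R. Iyer and A. A. Trindade. On the use of the M-quantiles for outlier detection in multivariate data. arXiv:2401.01628 (2024).

\bibitem{chaudhuri} P. Chaudhuri. On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91 (1996), 862--872.

\bibitem{cghh} V. Chernozhukov, A. Galichon, M. Hallin and M. Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45 (2017), 223--256.

\bibitem{dps} G. De Philippis and Y. Shenfeld. Optimal transport maps, majorization, and log-subharmonic measures. arXiv:2411.12109 (2024).

\bibitem{evans} L. C. Evans. \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society, 2010.

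\bibitem{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{gs} S. Girard and G. Stupfler. Intriguing properties of extreme geometric quantiles. \emph{REVSTAT} 15 (2017), 107--139.

\bibitem{hk} M. Hallin and D. Konen. Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499 (2024).

\bibitem{kolt} V. I. Koltchinskii. M-estimation, convexity and quantiles. \emph{Ann. Statist.} 25 (1997), 435--477.

\bibitem{konen} D. Konen. PDE characterisation of geometric distribution functions and quantiles. arXiv:2208.11551.

\bibitem{ll} E. H. Lieb and M. Loss. \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.

\bibitem{lo} S. C. Littlechild and G. Owen. A simple expression for the Shapley value in a special case. \emph{Management Sci.} 20 (1973), 370--372.

\bibitem{ms} H. Moulin and S. Shenker. Serial cost sharing. \emph{Econometrica} 60 (1992), 1009--1037.

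\bibitem{ryff} J. V. Ryff. Orbits of $L^1$-functions under doubly stochastic transformations. \emph{Trans. Amer. Math. Soc.} 117 (1965), 92--100.

\bibitem{serfling} R. Serfling. Nonparametric multivariate descriptive measures based on spatial quantiles. \emph{J. Statist. Plann. Inference} 123 (2004), 259--278.

\bibitem{skv} S. Singha, M. Kratz and S. Vadlamani. Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347 (2026).

\end{thebibliography}

\end{document}
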